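\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\D}{\mathcal D}
\newcommand{\I}{\mathcal I}
\newcommand{\Nb}{\mathcal N}
\newcommand{\rel}{\mathcal R}
\newcommand{\vx}{\bm x}
\newcommand{\vy}{\bm y}
\newcommand{\vq}{\bm q}
\newcommand{\vz}{\bm z}
\newcommand{\vw}{\bm w}
\newcommand{\vl}{\bm\lambda}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\proj}{proj}

\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Induced Matchings and the Rank of Relaxations for Linear Programs with Complementarity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
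\maketitle

\begin{abstract}
We ask how many rounds of disjunctive convexification are needed to reach the convex hull of a linear program whose complementarity constraints form an arbitrary conflict graph. Del Pia, Linderoth, and Zhu proved that $t$ rounds suffice, where $t$ is the number of parts in a feasible partition of a vertex cover. We give a hierarchy with rounds of polynomial size that is at least as tight as theirs at every level and is exact after $\nu$ rounds, where $\nu\le t$ is the induced matching number of the graph. For random graphs of fixed density on $n$ nodes, the worst-case number of rounds drops from $n-O(\log n)$ to $O(\log n)$. We also obtain a compact formulation with $O(\nu\log(2t/\nu))$ binary variables and, for graphs of bounded chromatic number, an operator on the original space of rank $O(\nu\log(2t/\nu))$. Finally, we determine the worst-case rank of the earlier relaxation exactly, and we show that no linear hierarchy with rounds of polynomial size has rank $o(\nu)$ on all graphs.
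\end{abstract}

\section{Introduction}

This paper concerns the \emph{linear program with complementarity constraints}
\begin{equation}
\label{LPCC}\tag{LPCC}
\begin{aligned}
\text{maximize}\quad & \bm a^{\mathsf T}\vx+\bm b^{\mathsf T}\vy\\
\text{subject to}\quad & (\vx,\vy)\in P:=\{(\vx,\vy)\in\R^p\times[0,1]^n\mid A\vx+B\vy\le\bm d\},\\
& y_i\cdot y_j=0\quad\forall\{i,j\}\in E.
\end{aligned}
\end{equation}
The simple graph $G=([n],E)$, where $[n]:=\{1,\dots,n\}$, is the \emph{conflict graph}, and we suppose that $E\ne\emptyset$. The feasible region $P^\perp$ consists of the points of $P$ for which the support of $\vy$ is a stable set of $G$. Optimality conditions lead to 1-regular conflict graphs \cite{FP}, whereas incompatibilities among goods or activities can produce any graph \cite{DLZ,FiP}.

Del Pia, Linderoth, and Zhu \cite{DLZ} relax $P^\perp$ by means of a \emph{feasible cover partition}. This is a family $\T$ of disjoint nonempty node sets whose union is a vertex cover of $G$, and in which nodes of the same set have the same neighbors. Their operator $\rel_\T$ uses $2|\T|$ copies of the current linear description, and their Theorem~2 shows that $|\T|$ applications of it yield $\conv(P^\perp)$. For dense graphs, $|\T|$ is usually close to $n$.

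Our main result replaces $|\T|$ in that theorem by the \emph{induced matching number} $\nu$ of $G$, which is the largest number of edges in a 1-regular induced subgraph. We attach polynomially many auxiliary variables to $P$, keep them from one round to the next, and add a single disjunction to each round of $\rel_\T$. Every level of the new hierarchy is contained in the same level of the old one, and level $\nu$ is exact. Some change to the procedure is unavoidable: we prove that the bound of \cite{DLZ} is attained for every graph whenever $\T$ partitions a minimal vertex cover.

Convexifying one facial disjunction after another goes back to Balas \cite{Balas} and, for complementarity constraints, to Jeroslow \cite{Jer}. Nguyen, Richard, and Tawarmalani \cite{NRT} developed a reformulation-linearization hierarchy for 1-regular conflict graphs, whose first level is generalized in \cite{DLZ}. Aprile, Conforti, and Di Summa \cite{ACD} analyzed how auxiliary variables affect sequential convexification in integer programming. Huchette and Vielma \cite{HV} modeled general conflicts with one binary variable for each member of a cover of $E$ by bicliques. Combined with \cite{Balas}, this gives a procedure whose number of rounds is the biclique cover number. That number lies between $\nu$ and $|\T|$, and it can be exponentially larger than $\nu$.

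The combinatorial idea behind our construction comes from Balas and Yu \cite{BY} and Alekseev \cite{Alek}, who bounded the number of maximal stable sets in terms of induced matchings. Their bounds already imply that a single disjunction with $n^{O(\nu)}$ terms describes $\conv(P^\perp)$, and we do not reduce this total size. What we add is that the same disjunction can be encoded by a system of polynomial size and imposed in $\nu$ rounds of polynomial size, with exponents independent of $\nu$.

The paper is organized as follows. Section~\ref{sec:im} constructs the hierarchy and proves the main result, Theorem~\ref{thm:main}. It also gives a compact mixed-binary formulation, and a variant that is exact after $3\nu$ rounds of only $O(|\T|)$ copies each. Section~\ref{sec:orig} presents an operator that, like $\rel_\T$, keeps no auxiliary variables between rounds. Its rank is $O(\nu\log(2|\T|/\nu))$ on graphs of bounded chromatic number. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:concl} lists open questions.

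\textit{Notation.} We write $\delta(i)$ for the set of neighbors of a node $i$, and $\delta(D):=\bigcup_{i\in D}\delta(i)$. The incidence vector of a set $S$ is $\one_S$, and $\vy(S):=\sum_{i\in S}y_i$. The symbol $\proj$ always means projection onto $(\vx,\vy)$, and logarithms are in base two. We fix a feasible cover partition $\T$, put $t:=|\T|$, and let $C$ be a set consisting of one node from each member of $\T$. The number of inclusionwise maximal stable sets of $G$ is $\mu$. The \emph{rank} of a hierarchy on $P$ is the first level at which it equals $\conv(P^\perp)$.

\section{An induced matching-based extended relaxation}
\label{sec:im}

We work in spaces $\R^p\times[0,1]^N$, where the $N$ bounded variables are $\vy$ and possibly some auxiliary ones.

\begin{definition}
A \emph{term} is a subset of $\R^p\times[0,1]^N$ defined by fixing some of the bounded variables to $0$ or $1$. A \emph{disjunction} is a finite family $\D$ of terms, and for $Q\subseteq\R^p\times[0,1]^N$ we set $\D(Q):=\conv\big(\bigcup_{J\in\D}(Q\cap J)\big)$.
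\end{definition}

We need two standard facts from disjunctive programming \cite{Balas}.

\begin{observation}
\label{obs:balas}
(i) For every $Z\subseteq\R^p\times[0,1]^N$ and every term $J$, we have $\conv(Z)\cap J=\conv(Z\cap J)$.
(ii) If $Q\subseteq\R^p\times[0,1]^N$ is a polyhedron, then so is $\D(Q)$, and it has an extended formulation made of $|\D|$ homogenized copies of any extended formulation of $Q$.
\end{observation}

\begin{proof}
Part (i) holds because $J$ is a face of $\R^p\times[0,1]^N$. For (ii), take Balas' formulation, with one copy and one multiplier for each set $Q\cap J$. We may assume $Q\neq\emptyset$. A copy with multiplier zero contributes a recession direction of $Q$. Such a direction vanishes on the bounded variables, so it is a recession direction of every nonempty $Q\cap J$. Hence the formulation projects exactly onto $\D(Q)$.
\end{proof}

Accordingly, we measure the size of a round by the number of copies that it uses. For $X\subseteq[n]$, let $H_X$ be the term defined by $y_i=0$ for all $i\in X$. The operator of \cite{DLZ} is
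\[
\rel_\T(Q):=\bigcap_{T\in\T}\conv\big((Q\cap H_T)\cup(Q\cap H_{\delta(T)})\big),
\]
and $\rel_\T^k$ denotes its $k$-th iterate. Theorem~2 of \cite{DLZ} states that, for any distinct $T_1,\dots,T_k\in\T$,
\begin{equation}
\label{eq:DLZ}
\conv(P^\perp)\subseteq\rel_\T^k(P)\subseteq\conv\Big(P\cap\bigcap_{j=1}^k(H_{T_j}\cup H_{\delta(T_j)})\Big).
\end{equation}

Given a polyhedron $Q^0\subseteq\R^p\times[0,1]^N$ and disjunctions $\D_1,\dots,\D_r$, we define, for $k\in[r]$,
\begin{equation}
\label{eq:round}
Q^k:=\rel_\T(Q^{k-1})\cap\D_k(Q^{k-1}),\qquad
Z^k:=Q^0\cap\bigcap_{j=1}^k\ \bigcup_{J\in\D_j}J.
\end{equation}

\begin{lemma}
\label{lem:round}
If $\proj Q^0\subseteq P$ and $P^\perp\subseteq\proj Z^r$, then for every $k\in[r]$,
\[
\conv(P^\perp)\subseteq\proj Q^k\subseteq\rel_\T^k(P)\cap\conv(\proj Z^k).
\]
\end{lemma}

\begin{proof}
A point of $Z^r$ that projects into $P^\perp$ lies in a term of each $\D_j$, and in $H_T\cup H_{\delta(T)}$ for each $T\in\T$. It therefore survives every round, which gives the first inclusion. Next, $\rel_\T$ is monotone and satisfies $\proj\rel_\T(Q)\subseteq\rel_\T(\proj Q)$, so $\proj Q^k\subseteq\rel^k_\T(P)$ by induction. Finally, let $Z^0:=Q^0$. If $Q^{k-1}\subseteq\conv(Z^{k-1})$, then Observation~\ref{obs:balas}(i) gives $Q^k\subseteq\D_k(\conv(Z^{k-1}))=\conv(Z^k)$. Induction and projection finish the proof.
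\end{proof}

Our task is thus to find a small $Q^0$ on which a few disjunctions force all complementarity constraints.

\begin{definition}
A set $M\subseteq E$ is an \emph{induced matching} if no edge of $G$ intersects two distinct members of $M$. The largest size of an induced matching is denoted by $\nu$.
\end{definition}

Every edge meets a member of $\T$, and no member of $\T$ meets two edges of an induced matching, because its nodes have the same neighbors. Hence $\nu\le t$.

For $X\subseteq[n]$, let $\gamma(X)$ be the stable set obtained by scanning $1,\dots,n$ and selecting a node if it is outside $X$ and has no selected neighbor. For an edge $e=\{u,v\}$ with $u<v$, and for $M\subseteq E$, define
\[
F_e:=\{i\in\delta(u)\cup\delta(v)\mid i<v\},\qquad F_M:=\bigcup_{e\in M}F_e.
\]
The next lemma is a form of Alekseev's theorem \cite{Alek} that $\mu$ is at most the number of induced matchings, the empty one included; see also \cite{BY}. We prove it in this form because $F_e$ depends on $e$ alone, which will let us recover the stable set with linear inequalities.

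\begin{lemma}
\label{lem:greedy}
For every maximal stable set $S$ of a graph on $[n]$, there is a possibly empty induced matching $M$ with $S=\gamma(F_M)$.
\end{lemma}

\begin{proof}
Call a node $u\notin S$ \emph{skipped} if it has no smaller neighbor in $S$. By maximality, a skipped node $u$ has a neighbor in $S$. Let $f(u)>u$ be the smallest one, and put $e(u):=\{u,f(u)\}$. Then $u\in F_{e(u)}$. Moreover $F_{e(u)}\cap S=\emptyset$, since $S$ contains no neighbor of $f(u)$ and no neighbor of $u$ below $f(u)$.

Start from $M=\emptyset$, visit the skipped nodes in nonincreasing order of $f$, and add $e(u)$ to $M$ whenever $u\notin F_M$. At the end, $F_M$ is disjoint from $S$, and each node outside $S$ lies in $F_M$ or has a smaller neighbor in $S$. Induction on $i$ gives $\gamma(F_M)\cap[i]=S\cap[i]$ for all $i$.

Suppose that $e(u)$ was added before $e(u')$. Then $u'<f(u')\le f(u)$ and $u'\notin F_{e(u)}$, so $u'$ is adjacent to neither $u$ nor $f(u)$. In particular $f(u')\ne f(u)$, and so $f(u')<f(u)$. As $f(u')\in S$, we have $f(u')\notin F_{e(u)}$, so $f(u')$ is also adjacent to neither $u$ nor $f(u)$. Thus $e(u)$ and $e(u')$ are disjoint and no edge joins them.
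\end{proof}

We introduce variables $\vq\in[0,1]^n$ for the stable set, $\vz\in[0,1]^E$ for the matching, and $\vl^j\in[0,1]^E$, $j\in[t]$, for its $j$-th edge. Let $Q^0$ be defined by these bounds and
\begin{align}
&(\vx,\vy)\in P,\qquad \vy\le\vq, \label{eq:a}\\
&\vz=\vl^1+\dots+\vl^t,\qquad 1\ge\vl^1(E)\ge\dots\ge\vl^t(E), \label{eq:b}\\
&\sum_{e\in E:\ e\cap g\ne\emptyset}z_e\le1\qquad\forall g\in E, \label{eq:c}\\
&q_i+q_j\le1\quad\forall\{i,j\}\in E,\qquad q_i+z_e\le1\quad\forall e\in E,\ i\in F_e, \label{eq:d}\\
&q_i+\sum_{j\in\delta(i):\ j<i}q_j+\sum_{e\in E:\ i\in F_e}z_e\ge1\qquad\forall i\in[n]. \label{eq:e}
\end{align}
This adds $O(n|E|)$ variables and constraints to $P$, with coefficients in $\{0,\pm1\}$. For $k\in[t]$, let $\D_k$ consist of the $|E|+1$ terms $\vl^k=\bm0$ and $\vl^k=\one_{\{e\}}$, $e\in E$. With $Q^k$ as in \eqref{eq:round}, we call
\[
\I_\T^k(P):=\proj Q^k
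\]
the \emph{induced matching-based relaxation} of level $k$. A round uses $2t+|E|+1$ copies. The construction does not require the value of $\nu$.

\begin{theorem}
\label{thm:main}
For every instance of \eqref{LPCC}, every feasible cover partition $\T$, and every $k\in[t]$,
\[
\conv(P^\perp)\subseteq\I_\T^k(P)\subseteq\rel_\T^k(P).
\]
Moreover, $\I_\T^k(P)=\conv(P^\perp)$ as soon as $k\ge\nu$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:round}, it is enough to show $P^\perp\subseteq\proj Z^t$ and $\proj Z^\nu\subseteq P^\perp$.

First, let $(\vx,\vy)\in P^\perp$. Extend the support of $\vy$ to a maximal stable set $S$, and let $M=\{e_1,\dots,e_r\}$ be given by Lemma~\ref{lem:greedy}, so that $r\le\nu\le t$. Set $\vq=\one_S$ and $\vz=\one_M$, and set $\vl^j=\one_{\{e_j\}}$ for $j\le r$ and $\vl^j=\bm0$ for $j>r$. Constraints \eqref{eq:a} and \eqref{eq:b} hold by construction, \eqref{eq:c} holds because $M$ is induced, and \eqref{eq:d} and \eqref{eq:e} hold because $S=\gamma(F_M)$. The point lies in a term of every $\D_j$, and hence in $Z^t$.

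Now take a point of $Z^\nu$. Each of $\vl^1,\dots,\vl^\nu$ is zero or a unit vector. We claim that $\vl^j=\bm0$ for all $j>\nu$. If $\vl^\nu=\bm0$, this follows from \eqref{eq:b}. Otherwise, \eqref{eq:b} shows that $\vl^1,\dots,\vl^\nu$ are the unit vectors of some edges $e_1,\dots,e_\nu$. By \eqref{eq:c}, these edges are distinct and form an induced matching. Suppose that $\lambda^j_e>0$ for some $j>\nu$ and $e\in E$. An edge $g$ that intersects both $e$ and one of $e_1,\dots,e_\nu$ would violate \eqref{eq:c}. So there is no such $g$, and $e_1,\dots,e_\nu,e$ form an induced matching of size $\nu+1$. This contradiction proves the claim.

It follows that $\vz=\one_M$ for some $M\subseteq E$. We show by induction on $i$ that $q_i\in\{0,1\}$. If $i\in F_M$, or if $i$ has a smaller neighbor $j$ with $q_j=1$, then \eqref{eq:d} gives $q_i=0$. Otherwise both sums in \eqref{eq:e} vanish, and $q_i=1$. By \eqref{eq:d}, $\vq$ is the incidence vector of a stable set, and \eqref{eq:a} gives $(\vx,\vy)\in P^\perp$.
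\end{proof}

In particular, $\I_\T^k(P)$ satisfies all the inclusions \eqref{eq:DLZ}, while the rank bound $t$ of \cite[Corollary~1]{DLZ} becomes $\nu$.

\subsection{A compact formulation with smaller rounds}
\label{sec:compact}

A round of $\I_\T$ can be much larger than a round of $\rel_\T$. We now remove this difference at the price of a factor of three in the rank. Let $\kappa$ be any given integer with $\nu\le\kappa\le t$, and put $s:=\lceil\log(t/\kappa)\rceil+2$.

\begin{lemma}
\label{lem:circuit}
From $G$, $\T$ and $\kappa$, one can construct in polynomial time a Boolean circuit with $3\kappa s$ inputs and $n$ outputs such that every output vector is the incidence vector of a stable set, and every maximal stable set arises in this way.
\end{lemma}

\begin{proof}
Let $S$ be a maximal stable set, and let $I$ be the stable set of nodes that belong to no member of $\T$. A node is in $S$ exactly when it has no neighbor in $S$. Hence every member of $\T$ is contained in $S$ or disjoint from it, and $S$ is determined by $S\cap I$ and $S\cap C$.

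Every node of $I\setminus S$ has a neighbor in $S\cap C$. Choose a minimal $D_1\subseteq S\cap C$ with $I\setminus S\subseteq\delta(D_1)$, so that $S\cap I=I\setminus\delta(D_1)$. By minimality, each node of $D_1$ has a neighbor in $I$ that is adjacent to no other node of $D_1$. Since $D_1$ and $I$ are stable, these pairs form an induced matching, and $|D_1|\le\nu$.

Next, $S\cap C$ is a maximal stable set of the subgraph $G'$ induced by $C\setminus\delta(S\cap I)$. Indeed, a node of $G'$ outside $S$ has a neighbor in $S\setminus I$, and therefore one in $S\cap C$. By Lemma~\ref{lem:greedy}, applied to $G'$ with the inherited order, $S\cap C$ can be computed from an induced matching $M$ of $G'$. Let $D_2$ and $D_3$ be the sets of smaller and larger endnodes of $M$. Then $|D_2|=|D_3|\le\nu$, and $M$ is the set of edges induced by $D_2\cup D_3$. Thus $S$ can be computed in polynomial time from three subsets of $C$ of size at most $\kappa$.

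We store each such subset $D$ in $\kappa s$ bits by the method of Elias \cite{Elias}. Split $C$ into $\kappa$ groups of size at most $\lceil t/\kappa\rceil\le2^{s-2}$. Treat the groups in turn. For each element of $D$ in the current group, write a $1$ followed by its position in $s-2$ bits, and then close the group with a $0$. This takes at most $\kappa(s-1)+\kappa$ bits, and we pad the rest.

Consider the algorithm that reads three such strings and computes a set as above, returning $\emptyset$ if the input is malformed or the result is not stable. It runs in polynomial time, and the standard simulation of algorithms by circuits completes the proof.
\end{proof}

We use the usual linearization of a circuit (see, e.g., \cite{Yan}). Every gate receives a variable $g\in[0,1]$. The negation of $g'$ is written as $g=1-g'$, and the conjunction of $g'$ and $g''$ as
\begin{equation}
\label{eq:gate}
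g\le g',\qquad g\le g'',\qquad g\ge g'+g''-1.
\end{equation}
For binary inputs, the values computed by the circuit form the unique solution.

\begin{theorem}
\label{thm:compact}
Given $\kappa$ with $\nu\le\kappa\le t$, one can construct in polynomial time a polyhedron $Q^0$, whose variables include a vector $\vw\in[0,1]^{3\kappa s}$, with the following properties.
\begin{enumerate}
\item[(i)] The points of $Q^0$ with binary $\vw$ project onto $P^\perp$.
\item[(ii)] There are disjunctions $\D_1,\dots,\D_{3\kappa}$, each with fewer than $8t/\kappa$ terms, for which the sets in \eqref{eq:round} satisfy $\conv(P^\perp)\subseteq\proj Q^k\subseteq\rel_\T^k(P)$ for all $k\in[3\kappa]$, and $\proj Q^{3\kappa}=\conv(P^\perp)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Linearize the circuit of Lemma~\ref{lem:circuit}, with inputs $\vw$ and outputs $\vq$, and add \eqref{eq:a}. For binary $\vw$, the vector $\vq$ is the incidence vector of a stable set, and all maximal stable sets occur. This proves (i). For (ii), cut $\vw$ into $3\kappa$ blocks of length $s$, and let $\D_k$ list the $2^s<8t/\kappa$ binary values of block $k$. By (i) we have $\proj Z^{3\kappa}=P^\perp$, so Lemma~\ref{lem:round} applies.
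\end{proof}

For $\kappa=\nu$, a round uses fewer than $1+4/\nu$ times as many copies as a round of $\rel_\T$. Part (i) is then a formulation of polynomial size with $O(\nu\log(2t/\nu))$ binary variables. Unlike the formulations in \cite{HV}, it is not claimed to be ideal. Its number of binary variables is optimal in terms of $t$ and $\nu$, up to a constant factor. Indeed, $\log\mu$ binary variables are necessary when $P$ is the standard simplex \cite[Proposition~1]{HV}. A disjoint union of $\nu$ cliques with $\ell+1$ nodes each has $\mu=(\ell+1)^\nu$, and it has a feasible cover partition with $t=\ell\nu$.

\section{A neighborhood-based relaxation in the original space}
\label{sec:orig}

The hierarchies of Section~\ref{sec:im} carry auxiliary variables through all rounds. In this section we iterate one fixed operator on subsets of $\R^p\times[0,1]^n$, exactly as in \cite{DLZ}. It rests on a rule familiar from clique enumeration \cite{BK}: every maximal stable set contains a given node or one of its neighbors. For $u\in C$, define
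\[
\Nb_u:=\big\{H_{\delta(v)}\mid v\in\{u\}\cup\delta(u)\big\},\qquad
\Nb_\T(Q):=\bigcap_{u\in C}\Nb_u(Q).
\]
A round of $\Nb_\T$ uses at most $t+2|E|$ copies. Its rank is governed by a relaxed version of $\nu$.

\begin{definition}
Let $\beta$ be the largest $r$ for which there are $u_1,\dots,u_r\in C$ and $v_1,\dots,v_r\in[n]$ such that $u_i$ is adjacent to $v_j$ if and only if $i=j$.
\end{definition}

\begin{observation}
\label{obs:beta}
We have $\nu\le\beta\le t$. If $G$ is $c$-colorable, then $\beta\le c(c-1)\nu$.
\end{observation}

\begin{proof}
In each edge of an induced matching, replace one endnode by a node of $C$ with the same neighbors. This gives $\nu\le\beta$. The nodes $u_i$ are distinct, so $\beta\le t$. In a $c$-coloring, at least $\beta/(c(c-1))$ of the pairs $(u_i,v_i)$ receive the same ordered pair of colors, and these pairs form an induced matching.
\end{proof}

On the term $H_{\delta(D)}$, the nodes of $C$ whose conflicts are not yet enforced form the set
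\[
U(D):=\{u\in C\mid u\notin\delta(D),\ \delta(u)\not\subseteq\delta(D)\}.
\]
Note that $U(D')\subseteq U(D)$ whenever $D'\supseteq D$. The next lemma shows that enforcing the conflicts of $O(\beta)$ suitable nodes always halves this set.

Recall that a set $Y$ is \emph{shattered} by a family if each subset of $Y$ is the intersection of $Y$ with a member, and that the \emph{VC-dimension} is the largest size of a shattered set. We use two results on a family of VC-dimension at most $d$, where $d\ge1$. First, its members have at most $(\mathrm er/d)^d$ distinct intersections with any set of size $r\ge d$ \cite{Sauer,BEHW}. Second, every finite set $U$ has a subset of size $O(d)$ that meets all members containing more than half of $U$. This is the $\varepsilon$-net theorem \cite{HW,BEHW} for $\varepsilon=1/2$.

\begin{lemma}
\label{lem:net}
There is an absolute integer constant $c_0$ with the following property. For every $D\subseteq[n]$, there is $Y\subseteq C$ with $|Y|\le c_0\beta$ such that $|U(D')|\le|U(D)|/2$ for all $D'\supseteq D$ with $U(D')\cap Y=\emptyset$.
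\end{lemma}

\begin{proof}
Let $\mathcal F:=\{C\cap\delta(X)\mid X\subseteq[n]\}$. If $\mathcal F$ shatters $\{u_1,\dots,u_r\}$, then for each $i$ some set $\delta(X_i)$ contains $u_i$ and no other $u_j$. Choosing a neighbor $v_i\in X_i$ of $u_i$ shows that $r\le\beta$. So $\mathcal F$ has VC-dimension at most $\beta$.

For every $X\subseteq[n]$, the set
\[
U(X)=\big(C\cap\delta([n]\setminus\delta(X))\big)\setminus\big(C\cap\delta(X)\big)
\]
is a difference of two members of $\mathcal F$. These sets therefore have at most $(10\mathrm e)^{2\beta}<2^{10\beta}$ distinct intersections with any set of $10\beta$ nodes, and they form a family of VC-dimension less than $10\beta$. Let $Y$ be given by the $\varepsilon$-net theorem for this family and the set $U(D)$. If $D'\supseteq D$ and $U(D')$ misses $Y$, then $U(D')$ is a subset of $U(D)$ with at most half of its elements.
\end{proof}

\begin{theorem}
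\label{thm:orig}
For every instance of \eqref{LPCC} and every $k\ge1$,
\[
\conv(P^\perp)\subseteq\Nb_\T^k(P)\subseteq\rel_\T^k(P).
\]
Moreover, $\Nb_\T^k(P)=\conv(P^\perp)$ for $k\ge\beta+c_0\beta\lceil\log(t/\beta)\rceil$.
\end{theorem}

\begin{proof}
Let $(\vx,\vy)\in P^\perp$ and $u\in C$. A maximal stable set that contains the support of $\vy$ contains some $v\in\{u\}\cup\delta(u)$, and then $(\vx,\vy)\in H_{\delta(v)}$. This gives the first inclusion. If $u\in T\in\T$, then $H_{\delta(u)}=H_{\delta(T)}$, and $H_{\delta(v)}\subseteq H_T$ for all $v\in\delta(u)$. Hence $\Nb_\T(Q)\subseteq\rel_\T(Q)$ for every $Q$, and the second inclusion follows by monotonicity.

To bound the rank we argue over faces, as Lov\'asz and Schrijver \cite{LS} do for stable sets. Say that $D\subseteq[n]$ is \emph{resolved at level $k$} if
\[
\Nb_\T^k(P)\cap H_{\delta(D)}\subseteq\conv(P^\perp),
\]
where $\Nb_\T^0(P):=P$. Such a set is also resolved at all higher levels. If $U(D)=\emptyset$, then each $T\in\T$ satisfies $T\subseteq\delta(D)$ or $\delta(T)\subseteq\delta(D)$. In this case $\delta(D)$ is a vertex cover, and $D$ is resolved at level $0$.

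We claim the following for all $D\subseteq[n]$ and $Y\subseteq C$: if every $D'\supseteq D$ with $U(D')\cap Y=\emptyset$ is resolved at level $k$, then $D$ is resolved at level $k+|Y|$. We use induction on $|Y|$, the case $Y=\emptyset$ being immediate. Pick $u\in Y$, and let $v\in\{u\}\cup\delta(u)$. We have $u\notin U(D')$ whenever $v\in D'$, so the hypothesis holds for $D\cup\{v\}$ and $Y\setminus\{u\}$. Thus $D\cup\{v\}$ is resolved at level $k':=k+|Y|-1$. By Observation~\ref{obs:balas}(i),
\[
\Nb_\T^{k'+1}(P)\cap H_{\delta(D)}
\subseteq\conv\Big(\bigcup_{v\in\{u\}\cup\delta(u)}\big(\Nb_\T^{k'}(P)\cap H_{\delta(D\cup\{v\})}\big)\Big)
\subseteq\conv(P^\perp),
\]
which proves the claim.

We now show by induction on $\ell\ge0$ that every $D$ with $|U(D)|\le2^\ell\beta$ is resolved at level $\beta+c_0\beta\ell$. For $\ell=0$, apply the claim with $Y=U(D)$ and $k=0$. For $\ell\ge1$, apply it with the set $Y$ of Lemma~\ref{lem:net} and $k=\beta+c_0\beta(\ell-1)$. The theorem is the case $D=\emptyset$ and $\ell=\lceil\log(t/\beta)\rceil$.
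\end{proof}

The function $r\log(\mathrm et/r)$ increases on $[1,t]$, so Observation~\ref{obs:beta} gives the following consequence.

\begin{corollary}
If $G$ is $c$-colorable, then $\Nb_\T$ has rank $O(c^2\nu\log(2t/\nu))$ on every $P$. In particular, the rank is $O(\nu\log(2t/\nu))$ for bipartite conflict graphs.
\end{corollary}

\section{Lower bounds on the rank}
\label{sec:lower}

\subsection{The vertex cover-based relaxation}

We first show that our bounds could not have come from a sharper analysis of $\rel_\T$. Let $\tau$ be the least number of members of $\T$ whose union is a vertex cover. If $\T$ partitions an inclusionwise minimal vertex cover, then $\tau=t$.

\begin{theorem}
\label{thm:exact}
For every graph $G$ and every feasible cover partition $\T$, the largest rank of $\rel_\T$ over all instances with conflict graph $G$ equals $\tau$.
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{eq:DLZ}. For the lower bound, let
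\[
P:=\{(x,\vy)\in\R\times[0,1]^n\mid 0\le x\le\vy(K)\ \text{ for every vertex cover $K$ of $G$}\}.
\]
At a point of $P^\perp$, the zero coordinates of $\vy$ form a vertex cover. Hence $x=0$ on $\conv(P^\perp)$. Also, $P^\perp$ contains the origin and all points $(0,\one_{\{i\}})$, so $\conv(P^\perp)$ contains each $(0,\vy)$ with $\vy\ge\bm0$ and $\vy([n])\le1$.

Call $W\subseteq[n]$ \emph{$k$-robust} if it still contains an edge after the removal of any $k$ or fewer members of $\T$. We prove by induction on $k$ that every $k$-robust set $W$ satisfies
\begin{equation}
\label{eq:point}
\tfrac1{2n}\,(2^{-k},\one_W)\in\rel_\T^k(P),
\end{equation}
where $\rel_\T^0(P):=P$. For $k=0$, this holds because $W$ meets every vertex cover. Let $k\ge1$ and $T\in\T$. The point in \eqref{eq:point} is the midpoint of
\[
\tfrac1{2n}\,(2^{1-k},\one_{W\setminus T})
\qquad\text{and}\qquad
\tfrac1{2n}\,(0,\,2\cdot\one_W-\one_{W\setminus T}).
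\]
The first point lies in $\rel_\T^{k-1}(P)\cap H_T$, since $W\setminus T$ is $(k-1)$-robust. The second lies in $\conv(P^\perp)$, and $P^\perp\subseteq\rel_\T^{k-1}(P)\cap(H_T\cup H_{\delta(T)})$. So the midpoint lies in the convex hull of the latter set. As $T$ was arbitrary, \eqref{eq:point} follows.

The set $[n]$ is $(\tau-1)$-robust. Therefore $\rel_\T^{\tau-1}(P)$ contains a point with $x>0$, and it differs from $\conv(P^\perp)$.
\end{proof}

We compare the hierarchies on Erd\H{o}s--R\'enyi graphs, the model used in the experiments of \cite{DLZ}.

\begin{corollary}
Let $G$ contain each edge independently with a fixed probability $\rho\in(0,1)$. With probability tending to one as $n\to\infty$, the following holds for every $\T$. The worst-case rank is $n-O(\log n)$ for $\rel_\T$, $O(\log^2n)$ for $\Nb_\T$, and $O(\log n)$ for $\I_\T$. Moreover, every biclique cover of $G$ has $\Omega(n/\log n)$ members.
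\end{corollary}

\begin{proof}
Let $r=\lceil c\log n\rceil$ for a large constant $c$ depending on $\rho$. A stable set of size $r$ prescribes $\binom r2$ non-edges, a system of $r$ pairs as in the definition of $\beta$ prescribes at least $r(r-2)/2$ non-edges, and a biclique with $r$ nodes on each side prescribes $r^2$ edges. There are at most $n^{2r}$ candidates of each kind, so with probability tending to one none occurs. Also with probability tending to one, no two nodes have the same neighbors and $|E|=\Omega(n^2)$. Then $\T$ consists of singletons, $\tau>n-r$, and $\nu\le\beta<r$. Theorems~\ref{thm:main}, \ref{thm:orig} and~\ref{thm:exact} give the ranks. The last assertion holds because every biclique has fewer than $rn$ edges.
\end{proof}

\subsection{Arbitrary linear relaxations}

We now bound the rank of any linear hierarchy from below. We rely on the theorem of Kaibel and Weltge \cite{KW} that every extended formulation of the correlation polytope $\conv\{\vw\vw^{\mathsf T}\mid\vw\in\{0,1\}^r\}$ has at least $1.5^r$ inequalities. We transfer it to $G$ by a standard hashing argument.

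\begin{theorem}
\label{thm:xc}
For every graph $G$, there is an instance of \eqref{LPCC} with conflict graph $G$ and with $O(n^2)$ variables and constraints such that every extended formulation of $\conv(P^\perp)$ has at least $\frac23\mu^{0.29}$ inequalities.
\end{theorem}

\begin{proof}
If $\mu\le3$, the bound is less than one and $P=[0,1]^n$ will do. Otherwise let $r:=\lfloor\frac12\log\mu\rfloor$, so that $1\le r\le n$. Choose an affine map $h:\mathbb F_2^n\to\mathbb F_2^r$ uniformly at random. The values $h(\one_S)$, over the maximal stable sets $S$, are uniform and pairwise independent. The number of them that equal a given vector has mean $\mu2^{-r}$ and variance less than $\mu2^{-r}$. By Chebyshev's inequality, it is zero with probability less than $2^r/\mu$. Since $4^r\le\mu$, we can fix an $h$ for which the values $h(\one_S)$ cover $\{0,1\}^r$.

A circuit with $O(n^2)$ gates computes the matrix $h(\vy)h(\vy)^{\mathsf T}$ from a binary vector $\vy$. Let $P$ be given by its linearization, with gate variables $\vx$, together with $\vy\in[0,1]^n$ and
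\begin{equation}
\label{eq:dom}
y_i+\vy(\delta(i))\ge1\qquad\forall i\in[n].
\end{equation}
If the support $S$ of $\vy$ is stable, then \eqref{eq:dom} holds exactly when $\vy=\one_S$ and $S$ is maximal. Thus $P^\perp$ has one point for each maximal stable set, and at that point $\vx$ records the values of the gates. Projecting $\conv(P^\perp)$ onto the output gates gives the correlation polytope. Hence every extended formulation has at least $1.5^r\ge\frac23\mu^{(\log1.5)/2}\ge\frac23\mu^{0.29}$ inequalities.
\end{proof}

\begin{corollary}
\label{cor:lower}
Let $\theta\ge1$. Suppose that, on the instance of Theorem~\ref{thm:xc}, level $k$ of a hierarchy has an extended formulation with at most $n^{\theta(k+1)}$ inequalities for every $k$. Then its rank on that instance is at least
\[
\frac{0.29\log\mu}{\theta\log n}-2\ \ge\ \frac{0.29\,\nu}{\theta\log n}-2.
\]
\end{corollary}

\begin{proof}
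If level $k$ is exact, then $\theta(k+1)\log n\ge0.29\log\mu-1$, which gives the first bound. The $2^\nu$ ways of choosing one endnode from each edge of a largest induced matching extend to distinct maximal stable sets, so $\log\mu\ge\nu$.
\end{proof}

The hypothesis holds, with a constant $\theta$, for every hierarchy that starts from a system of polynomial size and has rounds of polynomial size. Among such hierarchies, the rank bound of Theorem~\ref{thm:main} is therefore optimal within a factor $O(\log n)$ for \emph{every} conflict graph. As a function of $\nu$ alone it is optimal within a constant factor, because a disjoint union of $\nu\ge2$ cliques with $\nu$ nodes each has $\log\mu/\log n=\nu/2$.

\section{Conclusion}
\label{sec:concl}

We have shown that $\nu$ rounds of polynomial size convexify any instance of \eqref{LPCC}, whereas the relaxation of \cite{DLZ} can need one round for each part of a minimal vertex cover. Two theoretical questions remain. We do not know whether an operator of polynomial size on the original space can have rank $O(\nu\log n)$ for all graphs, with no assumption on the chromatic number. We also do not know whether the bound in terms of $\mu$ in Corollary~\ref{cor:lower} can be matched, up to a constant factor, for every graph. Our results concern worst-case rank, and the optimality gap closed by the first levels of the new hierarchies is still to be measured computationally.

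\end{document}
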